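# A Uniform Parametric Rate for Learning Algebraic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-class models, hidden Markov models, Boltzmann machines and tensor networks depend algebraically on their parameters. They are also singular, and the general finite-sample guarantees for them exceed the parametric rate by a logarithm of the sample size or of the ambient dimension. We remove both logarithms. Every algebraic model of dimension $m$ and degree $\Delta$ can be learned under log loss with expected excess risk $O((m+\log\Delta)/n)$. This holds for every data distribution, with no assumption on identifiability, parameter norms or likelihood ratios. When the model is well specified, maximum likelihood attains the same rate in squared Hellinger distance. Both results follow from one inequality, which bounds the affinity between the maximized likelihood and any product distribution independently of $n$. We also show that maximum likelihood attains the parametric rate for high-dimensional Gaussian location mixtures, prove dimension-free covering bounds for algebraic sets, and determine minimax rates for latent-class models and low-rank tensors.

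## 1 Introduction

A regular statistical model with $m$ parameters is learned at rate $m/n$. Models with hidden variables or factorized weights are rarely regular. Their parameters are not identifiable, their Fisher information degenerates, and their probabilities can approach zero. Whether the parametric rate holds uniformly over such a model is a basic question about its sample complexity.

The general methods, however, lose a logarithm. Online-to-batch conversion pays $\log n$ because cumulative regret grows at that rate. Grünwald and Kotłowski (2011) posed the problem of obtaining risk $O(1/n)$ instead, and Mourtada and Gaïffas (2022) achieved this under misspecification for particular families, such as multinomial and Gaussian linear models. Global bracketing bounds for maximum likelihood also pay $\log n$ (Wong and Shen, 1995). Covering bounds from real algebraic geometry pay the logarithm of the ambient dimension (Zhang and Kileel, 2023).

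**Contributions.** We measure a model by the dimension of the space spanned by its $j$-sample likelihoods. For an algebraic model this dimension grows polynomially in $j$. We show that its growth controls the maximized likelihood at every sample size through one number, $D=5m+\log\Delta+8$ (Theorem 1). A parametrization of degree $k$ has $D=O(m\log 2k)$. This gives three conclusions.

- **Prediction: excess risk is at most $16D/(n+1)$.** Case 1 allows arbitrary misspecification and an unknown covariate distribution. The order $m\log(2k)/n$ cannot be improved for any $m$, $k$ and $n\ge m$.
- **Density estimation: maximum likelihood needs no $\log n$.** Case 2.a gives squared Hellinger error $O(D/n)$. For mixtures of $r$ unit-covariance Gaussians in $\mathbb R^d$ with means of norm at most $R$, the error is $O(rd\log(2rR)/n)$. This answers a question of Doss et al. (2023).
- **Regression: the ambient dimension is irrelevant, but the degree matters.** Case 2.b gives dimension-free covering numbers and sharp rates for low-rank tensors. It also shows that the logarithm in the VC bound of Khavari and Rabusseau (2021) is necessary.

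**Related work.** Singular learning theory gives asymptotic Bayes risk of order $1/n$ at a fixed true distribution, under regularity conditions (Watanabe, 2009). Our bounds are uniform and nonasymptotic. The best Hellinger bound we know for general polynomial models comes from $\rho$-estimation (Baraud et al., 2017). It has order $(v/n)\log(n/v)$ with $v=O(m\log 2k)$. Compton et al. (2026) obtain sharp local entropy and high-probability risk bounds for well-specified mixtures of known densities, which are models of degree one. We allow every degree and, in expectation, misspecification. Appendix A discusses further results and the origins of our techniques.

## 2 Setup

**Models.** A model is a family of jointly measurable conditional densities $p_\theta(y\mid x)$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure. The covariate may be absent. We write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $h^2\le\mathrm{KL}$. Logarithms are natural, and $c,C$ are positive absolute constants.

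**Growth.** Let $V$ be a vector space of real functions on $\Theta$ that contains the constants. Let $V^j$ be the span of all products of $j$ elements of $V$, with $V^0$ the constants. For an integer $m\ge0$ and $\Delta\ge1$, we say that $V$ has *growth $(m,\Delta)$* if

$$H(j):=\dim V^j\le\Delta\binom{j+m}{m}\qquad\text{for all }j\ge0.$$

The model is *algebraic* if $\theta\mapsto p_\theta(y\mid x)$ lies in one such $V$ for all $(x,y)$. Throughout,

$$D:=5m+\log\Delta+8.$$

Our likelihoods are continuous functions of finitely many coordinates, namely the values of a basis of $V$. Suprema over $\theta$ can therefore be taken over a countable set and are measurable.

**The affinity bound.** We compare a family of joint densities $P_\theta$ with a reference density $Q$ through a separation $s(\theta)$, in two settings.

(a) *Algebraic densities.* For fixed $x_1,\dots,x_n$ and arbitrary densities $q_1,\dots,q_n$,
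$$P_\theta(y)=\prod_i p_\theta(y_i\mid x_i),\qquad Q(y)=\prod_iq_i(y_i),\qquad s(\theta)=\sum_i h^2\big(p_\theta(\cdot\mid x_i),q_i\big).$$

(b) *Algebraic means.* The coordinates of $f_\theta\in\mathbb R^N$ lie in $V$, the vector $f_0$ is arbitrary, and
$$P_\theta=\mathcal N(f_\theta,\sigma^2I),\qquad Q=\mathcal N(f_0,\sigma^2I),\qquad s(\theta)=\|f_\theta-f_0\|^2/(4\sigma^2).$$

**Theorem 1 (Affinity bound).** *In both settings,*
$$\int\sup_{\theta\in\Theta}\;e^{s(\theta)/6}\sqrt{P_\theta(y)\,Q(y)}\;dy\;\le\;e^{D}.$$

The likelihood of $n$ observations has degree $n$ over $V$, which is the usual source of $\log n$. The proof expands it around $Q$ and shows that terms of degree much larger than $s(\theta)$ are negligible in $L^1$. The remaining terms span a space whose dimension is polynomial in $s(\theta)$. The affinity of each individual $P_\theta$ with $Q$ decays exponentially in $s(\theta)$, and this decay pays for the dimension.

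### 2.1 Model classes and their growth

**Parametrized models.** Let $\Theta\subseteq\mathbb R^m$ be arbitrary, and let $Z$ be a polynomial of degree at most $k$ with no zero on $\Theta$. Take $V=\{g/Z:\deg g\le k\}$. Then

$$H(j)\le\binom{jk+m}{m}=\prod_{i=1}^m\Big(1+\frac{jk}{i}\Big)\le k^m\binom{j+m}{m},$$

so $V$ has growth $(m,k^m)$. The table lists examples. Boltzmann machines are parametrized by their exponentiated weights.

| Model | Degree $k$ | Upper bound on the order of $D$ |
|---|---|---|
| Latent class: mixture of $r$ product laws on $[b]^d$ | $d+1$ | $rbd\log 2d$ |
| Hidden Markov model: $r$ states, $b$ symbols, length $d$ | $2d$ | $r(r+b)\log 2d$ |
| Bayesian network: $d$ nodes, some hidden, $m$ table entries | $d$ | $m\log 2d$ |
| Boltzmann machine: $m$ weights and biases | $m$ | $m\log 2m$ |
| Tensor network: $d$ cores, $m$ entries | $d$ | $m\log 2d$ |
| Polynomial network: $m$ weights, depth $L$, activation degree $a\ge2$ | $a^L$ | $mL\log a$ |

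**Varieties.** Suppose $\Theta\subseteq\mathbb R^N$ lies in a complex variety of dimension $m$ whose irreducible components have total degree $\Delta$. An irreducible projective variety of dimension $m'$ and degree $\Delta'$ has Hilbert function at most $\Delta'\binom{j+m'}{m'}$ (Chardin, 1989). Summing over components shows that the affine functions on $\Theta$ have growth $(m,\Delta)$.

**Remark 1 (Scope).** The normalizer $Z$ may not depend on $x$, so softmax regression is not covered. Independence is essential: prediction from a single trajectory of a three-state Markov chain has minimax risk of order $(\log n)/n$ (Han et al., 2021). Our results are statistical, and we make no claim of computational efficiency.

## 3 Case 1: prediction under log loss

Let $(X_i,Y_i)$ be i.i.d. from an arbitrary law $P$. The risk of a conditional density $q$ is

$$\mathcal R(q)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,q(\cdot\mid X)\big).$$

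Differences of finite risks are differences of expected log loss.

**The update.** Given an estimate $q$ and covariates $x_{1:\ell}$, define a joint density

$$w(y_{1:\ell}\mid x_{1:\ell})\;\propto\;\Big(\sup_\theta\prod_i p_\theta(y_i\mid x_i)\Big)^{1/2}\Big(\prod_i q(y_i\mid x_i)\Big)^{1/2}.$$

Let $w_i(\cdot\mid y_{<i},x_{1:\ell})$ be its $i$th conditional, set to $q(\cdot\mid x_i)$ where undefined. From $\ell$ fresh examples, form

$$q^+(y\mid x)=\frac1\ell\sum_{i=1}^{\ell}w_i\big(y\mid Y_{<i},\,(X_{<i},x,X_{>i})\big).$$

For $n<16$, take $\hat q_n(y\mid x)\propto\sup_\theta p_\theta(y\mid x)$. For $n\ge16$, put $\ell=\lceil(n+1)/4\rceil$, compute $\hat q_{n-\ell}$ from the first $n-\ell$ examples, and update it with the last $\ell$.

**Theorem 2 (Agnostic rate).** *For every algebraic model, every $P$ and every $n\ge0$,*
$$\mathbb E\,\mathcal R(\hat q_n)\le\inf_\theta\mathcal R(p_\theta)+\frac{16D}{n+1}.$$

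The dependence on the degree is necessary even without misspecification.

**Proposition 1 (Degree floor).** *For all $m,k\ge1$ and $n+1\ge m$, there is a polynomial model with $m$ parameters and degree $k$ for which every estimator satisfies*
$$\sup_\theta\mathbb E_\theta\,\mathrm{KL}(p_\theta\|\hat q)\ge\frac{m\log(k+1)}{e(n+1)}.$$

**Statistical lessons.** Online-to-batch conversion tries to close the whole gap to the best model at once, at a cumulative cost that grows with $\log n$. Theorem 1 shows that closing half of the gap costs only $D$, and repeating this step yields Theorem 2. Because the posterior predictive minimizes average risk, the bound $16D/(n+1)$ also holds for the Bayes risk under every prior on the model.

## 4 Case 2: maximum likelihood

Taking $Q$ to be the true distribution turns Theorem 1 into a bound on the whole likelihood surface.

**Theorem 3 (Uniform likelihood bound).** *In setting (a) or (b), let $Y\sim Q$. With probability at least $1-\delta$,*
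$$\log\frac{P_\theta(Y)}{Q(Y)}\le-\frac{s(\theta)}3+2D+2\log\frac1\delta\qquad\text{for all }\theta.$$
*If $\hat\theta$ maximizes the log-likelihood to within $\gamma$, then*
$$\mathbb E\,s(\hat\theta)\le 6D+3\gamma+3\inf_\theta\mathrm{KL}(Q\|P_\theta).$$

In particular, if $Q$ belongs to the model and $\gamma=0$, then $s(\hat\theta)\le6(D+\log(1/\delta))$ with probability at least $1-\delta$.

### 4.1 Case 2.a: latent-variable densities

For i.i.d. observations $s=nh^2$, so maximum likelihood has squared Hellinger risk at most $6D/n$ in a well-specified model. The same argument bounds the local entropy of the model.

**Corollary 1 (Local entropy).** *Let $0<\varepsilon\le1$ and $0<\rho\le\sqrt2$. If a set $S$ of densities from an algebraic model lies in a Hellinger ball of radius $\rho$ and is $\varepsilon\rho$-separated, then*
$$\log|S|\le C\big(D+(m+1)\log(1/\varepsilon)\big).$$

The degree term is also necessary in a standard model.

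**Proposition 2 (Latent-class rate).** *Let $b,d\ge2$, $2\le r\le b^{\lfloor d/2\rfloor}$ and $\Lambda=rbd\log d$. For mixtures of $r$ product distributions on $[b]^d$, the minimax risks in $\mathrm{KL}$ and in $h^2$ are $O(\Lambda/n)$ for every $n$. Both are $\Theta(\Lambda/n)$ when $n\ge b^d\Lambda$.*

Gaussian mixtures are not algebraic, but they admit the expansion used to prove Theorem 1.

**Theorem 4 (Gaussian mixtures).** *Let $R\ge1$, and consider all mixtures $\sum_{j\le r}\pi_j\mathcal N(\mu_j,I_d)$ with $\|\mu_j\|\le R$. Given $n$ samples from a member $q$, the maximum likelihood estimator satisfies, with probability at least $1-\delta$,*
$$h^2(\hat p,q)\le C\,\frac{rd\log(2rR)+\log(1/\delta)}{n}.$$

**Statistical lessons.** A single product distribution can be learned at rate $bd/n$. Proposition 2 shows that a second component raises the worst-case risk by a factor of order $\log d$. Singular models can thus be harder than their parameter count suggests, but by at most the logarithm of their degree. For Gaussian mixtures with fixed $r$ and $R$, Doss et al. (2023) attained the optimal rate $d/n$ with an estimator based on pairwise tests, and asked whether maximum likelihood attains it. Theorem 4 shows that it does, with nearly linear dependence on $r$.

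### 4.2 Case 2.b: regression

In setting (b), maximum likelihood is least squares. For a well-specified model, Theorem 3 gives

$$\mathbb E\|f_{\hat\theta}-f_0\|^2\le\sigma^2(24D+12\gamma)$$

for every fixed design. The corresponding geometric statement is also free of $N$.

**Theorem 5 (Dimension-free packing).** *Suppose the coordinates of $f_\theta\in\mathbb R^N$ lie in a space of growth $(m,\Delta)$. An $\varepsilon$-separated subset of $\{f_\theta\}$ contained in a ball of radius $R\ge\varepsilon$ has at most $2\Delta^2(1458R/\varepsilon)^m$ points.*

A maximal separated set is a cover, so the same bound holds for covering numbers. For tensors we obtain matching lower bounds.

**Proposition 3 (Tensor rates).** *Let $b\ge2$ and $d\ge3$. Let $\mathcal C\subseteq(\mathbb R^b)^{\otimes d}$ be either*

*(i) the tensors of CP rank at most $r\le b^{\lfloor d/2\rfloor}$, with $\Lambda=rbd\log d$; or*

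*(ii) the tensors with all tensor-train ranks at most $r\le b$, with $\Lambda=r^2bd\log d$.*

*The minimax squared error for estimating $T\in\mathcal C$ in Gaussian noise of variance $\sigma^2$ per entry is $\Theta(\sigma^2\Lambda)$. The classifiers $X\mapsto\operatorname{sign}\langle T,X\rangle$, $T\in\mathcal C$, have VC dimension $\Theta(\Lambda)$.*

**Statistical lessons.** For polynomial images, Zhang and Kileel (2023) bound the log covering number by $m\log(R/\varepsilon)+O(m\log 2k+m\log N)$. Theorem 5 deletes the last term. For varieties of pure real dimension $m$, Basu and Parida (2024) obtain the additive term $O(m\log(\Delta+m))$, which Theorem 5 reduces to $O(m+\log\Delta)$. Proposition 3 shows that the remaining degree term is present in standard tensor classes.

## 5 Conclusion

Dimension and degree suffice to bound the risk of learning an algebraic model, uniformly over its singularities and without a logarithm of the sample size. The proofs use only a dimension count and a bound on a complex extension of the likelihood, and the Gaussian mixture case shows that they reach beyond polynomial families. High-probability versions of Theorem 2, and models with covariate-dependent normalizers, are not addressed here.

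---

**Guide to the proofs.** Appendix B proves Theorem 1. Appendix C applies it to prediction. Appendix D treats maximum likelihood, the packing bound and the remaining lower bounds.

## A Extended related work

**Special cases.** Agrawal (2020) bounds exponential moments of the multinomial log-likelihood-ratio statistic independently of $n$. This is the closest precedent for Theorem 1. Gassiat and van Handel (2014) control the local entropy of finite mixtures around a fixed mixture, with constants that depend on it. The rank-one upper bound in Proposition 3 corresponds to the spectral norm estimate of Tomioka and Suzuki (2014).

**Techniques.** The integral of the maximized likelihood is due to Shtarkov (1987), and Grünwald and Mehta (2019) relate weighted versions of it to excess risk. Truncating a likelihood by degree is the basis of the low-degree method (Kunisky et al., 2019), where it is done in $L^2$. We truncate in $L^1$, which removes moment assumptions. Auerbach bases are a standard source of envelopes in $\ell_p$ regression (Dasgupta et al., 2009). Our update averages conditionals as in Yang and Barron (1999). Theorem 5 uses the rank argument for matrices close to the identity (see Alon, 2009).

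## B Proof of Theorem 1

We first bound a finite-dimensional function space by a single envelope. We then apply this to the Taylor coefficients of a complex extension of the likelihood, and finally construct the extensions.

### B.1 Envelopes

**Lemma 1 (Linear envelope).** *Let $U$ be a space of real integrable functions on a set $A$, with $\dim U\le M$. There is $E\ge0$ with $\int_AE\le M$ such that, outside one null set, $|f|\le\|f\|_{L^1(A)}E$ for all $f\in U$.*

*Proof.* The null functions in $U$ form a finite-dimensional space, so they vanish outside a common null set. Modulo these functions, choose a basis $u_i$ of unit norm that maximizes the absolute determinant. By Cramer's rule, $f=\sum_ic_iu_i$ has $|c_i|\le\|f\|_{L^1(A)}$. Take $E=\sum_i|u_i|$. ∎

A *$\kappa$-extension* of $(P_\theta)$ is a family $F_\theta(z,y)=\sum_{j\ge0}g_j(\theta,y)z^j$, entire in $z$ and measurable in $y$, such that

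$$g_j(\cdot,y)\in V^j,\qquad F_\theta(1,y)=P_\theta(y),\qquad \sup_{|z|=e}\int|F_\theta(z,y)|\,dy\le e^{\kappa s(\theta)}.$$

**Lemma 2 (Likelihood envelope).** *Suppose a $\kappa$-extension exists. Let $0<a<1$ and $\Gamma=\log(6\Delta)+(m+1)\log(1+1/a)$. For every measurable $A$ there is $w_A\ge0$ with $\int_Aw_A\le1$ such that, outside one null set,*
$$P_\theta(y)\le e^{\Gamma+a\kappa s(\theta)}\,P_\theta(A)^{1-a}\,w_A(y)\qquad\text{for all }y\in A\text{ and all }\theta.$$

*Proof.* Put $G_j=\sum_{i\le j}g_i$. Both $g_j(\cdot,y)$ and $G_j(\cdot,y)$ lie in $V^j$, so each kernel has rank at most $H(j)$. Hence the functions $g_j(\theta,\cdot)$ and $G_j(\theta,\cdot)$, $\theta\in\Theta$, span a space of dimension at most $2H(j)$. They are integrable, because Cauchy's formula gives

$$\|g_j(\theta,\cdot)\|_1\le e^{\kappa s(\theta)-j}.$$

Let $E_j$ be the envelope of this space on $A$, and set $W=\sum_je^{-aj}E_j$. Then

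$$\int_AW\le2\Delta\sum_j\binom{j+m}{m}e^{-aj}=\frac{2\Delta}{(1-e^{-a})^{m+1}}\le2\Delta(1+1/a)^{m+1}=e^\Gamma/3.$$

Fix $\theta$ and $\beta\in(0,1]$ with $\beta\ge P_\theta(A)$. Put $u=\kappa s(\theta)+\log(1/\beta)$ and $J=\lfloor u\rfloor$. For $j>J$,

$$\|g_j\|_1\le\beta e^{u-j}\le\beta e^{a(u-j)}.$$

Since $G_J=P_\theta-\sum_{j>J}g_j$, we also have

$$\|G_J\|_{L^1(A)}\le\beta+\frac{\beta}{1-e^{-1}}\le3\beta e^{a(u-J)}.$$

Apply the envelopes to the terms of $P_\theta=G_J+\sum_{j>J}g_j$. On $A$ this gives

$$P_\theta\le3\beta e^{au}W=3\beta^{1-a}e^{a\kappa s(\theta)}W.$$

Let $\beta$ decrease to $P_\theta(A)$ and take $w_A=3e^{-\Gamma}W$. ∎

### B.2 From envelopes to affinity

We use Lemma 2 twice. The first use produces sets on which distant parameters have little mass. The second converts this into a bound on the supremum.

**Lemma 3 (Uniform affinity).** *Suppose a $\kappa$-extension exists with $\kappa\ge25$, and $\int\sqrt{P_\theta Q}\le e^{-s(\theta)/2}$ for all $\theta$. Then*
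$$\int\sup_\theta e^{s(\theta)/6}\sqrt{P_\theta Q}\le7\big[6\Delta(1+10\kappa)^{m+1}\big]^{3/4}.$$

*Proof.* Take $a=1/(10\kappa)\le1/250$, and let $w$ be the function from Lemma 2 for the whole space. Up to a null set, partition $\{Q>0\}$ into

$$A_0=\{w/Q\le1\},\qquad A_t=\{e^{t-1}<w/Q\le e^t\},\quad t\ge1.$$

Then $Q(A_t)\le e^{1-t}$ for $t\ge1$. Write $s=s(\theta)$. On $A_t$ we have $P_\theta\le e^{\Gamma+t+s/10}Q$, so

$$P_\theta(A_t)\le e^{(\Gamma+t)/2+s/20}\int\sqrt{P_\theta Q}\le e^{(\Gamma+t)/2-9s/20}.$$

Now apply Lemma 2 to $A_t$. Since $\frac9{20}(1-a)-\frac1{10}\ge\frac13$,

$$\sup_\theta e^{s(\theta)/3}P_\theta\le e^{3\Gamma/2+t/2}\,w_{A_t}\qquad\text{almost everywhere on }A_t.$$

By Cauchy–Schwarz, $A_t$ contributes at most $e^{3\Gamma/4+t/4}Q(A_t)^{1/2}$ to the integral. Summing over $t$ gives

$$e^{3\Gamma/4}\Big(1+e^{1/2}\sum_{t\ge1}e^{-t/4}\Big)\le7e^{3\Gamma/4}.\qquad∎$$

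For $\kappa=25$, the logarithm of this bound is at most $4.15m+\frac34\log\Delta+7.5\le D$. It remains to verify the hypotheses of Lemma 3 with $\kappa=25$.

### B.3 The two extensions

**Algebraic densities.** For $q\ge0$ and $u\in\mathbb C$, put $\psi_q(u)=|q+u|-q-\operatorname{Re}u$. This function is convex in $u$. Concavity of the square root and the triangle inequality give

$$\psi_q(u)\le\min\{|u|^2/(2q),\,2|u|\},\tag{1}$$

where the first entry is omitted if $q=0$. For $p\ge0$ and $|z|=e$, the right side of (1) at $u=z(p-q)$ is at most

$$25(\sqrt p-\sqrt q)^2.\tag{2}$$

Indeed, if $\sqrt p\le1.6\sqrt q$, the first entry gives the constant $e^2(2.6)^2/2<25$. Otherwise the second gives $2e(2.6/0.6)<25$. For densities $p$ and $q$, integration therefore yields

$$\int|q+z(p-q)|\le1+25h^2(p,q).$$

Define

$$F_\theta(z,y)=\prod_i\Big(q_i(y_i)+z\big(p_\theta(y_i\mid x_i)-q_i(y_i)\big)\Big).$$

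Its $j$th coefficient lies in $V^j$, it equals $P_\theta$ at $z=1$, and its $L^1$ norm on $|z|=e$ is at most $e^{25s(\theta)}$. Also, $\int\sqrt{pq}=1-h^2(p,q)/2$ gives $\int\sqrt{P_\theta Q}\le e^{-s(\theta)/2}$.

**Algebraic means.** Translate and rescale so that $Q$ is the standard Gaussian density $\varphi$, and put $v=(f_\theta-f_0)/\sigma$. Define

$$F_\theta(z,y)=\varphi(y)\exp\big(z\langle v,y\rangle-z^2\|v\|^2/2\big).$$

Its $j$th coefficient is a polynomial of degree $j$ in $v$. On $|z|=e$, its $L^1$ norm is

$$\exp\big((\operatorname{Im}z)^2\|v\|^2/2\big)\le e^{2e^2s(\theta)}\le e^{25s(\theta)}.$$

Finally, $\int\sqrt{P_\theta Q}=e^{-\|v\|^2/8}=e^{-s(\theta)/2}$. This proves Theorem 1. ∎

## C Case 1: proofs

### C.1 Proof of Theorem 2

We show that one update halves the excess risk up to an additive $D/\ell$, and then solve the recursion.

**Lemma 4 (Halving).** *For every fixed $q$ and $\theta$,*
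$$\mathbb E\,\mathcal R(q^+)\le\tfrac12\mathcal R(q)+\tfrac12\mathcal R(p_\theta)+D/\ell.$$

*Proof.* Assume both risks on the right are finite. Condition on $X_{1:\ell}$. Let $P^\ell$ be the true conditional law of $Y_{1:\ell}$, and let $Q=\prod_iq(y_i\mid X_i)$. The normalizer of $w$ is almost surely positive, and by Theorem 1 it is at most $e^D$. Thus $w\ge e^{-D}\sqrt{P_\theta Q}$, which gives

$$\mathbb E\,\mathrm{KL}(P^\ell\|w)\le D+\tfrac\ell2\mathcal R(p_\theta)+\tfrac\ell2\mathcal R(q).$$

By the chain rule, the left side equals

$$\sum_{i=1}^\ell\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X_i)\,\|\,w_i(\cdot\mid Y_{<i},X_{1:\ell})\big).$$

The covariate $X_i$ is independent of $(Y_{<i},X_{<i},X_{>i})$. Hence the $i$th summand is the expected risk of the $i$th density averaged in $q^+$. Convexity of $\mathcal R$ finishes the proof. ∎

Fix $\theta$ with finite risk; if there is none, Theorem 2 is trivial. Let $\mathcal E_n=\mathbb E\mathcal R(\hat q_n)-\mathcal R(p_\theta)$. Lemma 1 gives

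$$\int\sup_{\theta'}p_{\theta'}(y\mid x)\,dy\le H(1)\le\Delta(m+1)\le e^D.$$

Therefore $\mathcal E_n\le D\le16D/(n+1)$ for $n<16$.

For $n\ge16$, we have $\ell\ge(n+1)/4$ and $n-\ell+1\ge3n/4\ge2(n+1)/3$. Apply Lemma 4 conditionally on the first $n-\ell$ examples. By induction,

$$\mathcal E_n\le\frac12\cdot\frac{16D}{n-\ell+1}+\frac D\ell\le\frac{12D+4D}{n+1}.\qquad∎$$

### C.2 Proof of Proposition 1

Let $\Theta=\{0,\dots,k\}^m$, and let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. Give the outcome $(i,j)$ probability $L_j(\theta_i)/(n+1)$, and put the remaining mass on a blank symbol. An observation then reveals coordinate $i$ with probability $1/(n+1)$.

Under the uniform prior, each unrevealed coordinate remains uniform. It contributes $\log(k+1)/(n+1)$ to the divergence from $p_\theta$ to the posterior predictive. A coordinate is unrevealed after $n$ observations with probability $(1-1/(n+1))^n\ge1/e$. The posterior predictive minimizes average risk, so the bound follows. ∎

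## D Case 2: proofs

### D.1 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Theorem 1 says that

$$\mathbb E_Q\exp\Big(\sup_\theta\Big[\frac{s(\theta)}6+\frac12\log\frac{P_\theta}{Q}\Big]\Big)\le e^D.$$

Markov's inequality gives the first claim. For any fixed $\theta$, the supremum is at least $s(\hat\theta)/6+\frac12\log(P_\theta/Q)-\gamma/2$. Jensen's inequality gives the second claim. ∎

*Proof of Corollary 1.* We may assume $S$ is finite. Take $n=\lceil7(D+1)/(\varepsilon\rho)^2\rceil$. By Theorem 3, maximum likelihood over $S$ identifies each member from $n$ samples with probability at least $1/2$. Summing these probabilities gives $|S|/2\le\int\max_{\theta\in S}P_\theta$.

Apply Lemma 2 on the whole space, with every $q_i$ equal to the center of the ball, $\kappa=25$ and $a=\varepsilon^2/25$. This gives

$$\log(|S|/2)\le\log(6\Delta)+(m+1)\log(1+25/\varepsilon^2)+n\varepsilon^2\rho^2.$$

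The last term is at most $7(D+1)+2$. ∎

### D.2 Proof of Theorem 4

We first bound the high-order Hermite terms of a difference of mixtures by their Hellinger distance. We then group these terms into an extension.

Translate so that the true mixing distribution has mean zero. All means now have norm at most $2R$, and Jensen's inequality gives $q\ge e^{-R^2/2}\varphi$. Let $p=p_\theta$ and $h=h(p,q)$. Let $\omega$ be the difference of the two mixing measures, which has at most $2r$ atoms. Define $u_\ell$ by

$$\int e^{t\langle\mu,y\rangle-t^2\|\mu\|^2/2}\,d\omega(\mu)=\sum_{\ell\ge1}u_\ell(y)t^\ell.$$

Then $p-q=\varphi\sum_\ell u_\ell$. Each $u_\ell(y)$ is a polynomial of degree at most $\ell+1$ in the $m=r(d+1)$ parameters. Gaussian integration gives

$$\int u_\ell\varphi=0,\qquad\int u_\ell^2\varphi=\frac{\|M_\ell\|^2}{\ell!},\qquad M_\ell:=\int\mu^{\otimes\ell}\,d\omega.$$

Write $\|f\|_q^2=\int|f|^2/q$.

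**Lemma 5 (Relative tail bound).** *Let $k=\lceil128e^7r^2R^2\rceil$. For every $\ell>k$, we have $\|\varphi u_\ell\|_q\le e^{-2\ell}h$.*

*Proof.* Fix a unit vector $v$, and put $\zeta(\mu)=\exp(i\langle v,\mu\rangle/(8R))$. Taking the Fourier transform of $p-q$ and using $\|p-q\|_1\le2h$ gives

$$\Big|\int\zeta^j\,d\omega\Big|\le2h\,e^{j^2/(128R^2)}\le2he^{r^2},\qquad0\le j<2r.$$

At every atom, $|\zeta-1|\le1/4$ and $\langle v,\mu\rangle^\ell=f(\zeta)$, where $f(\zeta)=(-8Ri\log\zeta)^\ell$. On the circle $|\zeta-1|=1/2$ we have $|f|\le(8R)^\ell$.

Interpolate $f$ in Newton form at the distinct values of $\zeta$. By Cauchy's formula, a divided difference on $j+1$ nodes has modulus at most $2\cdot4^j(8R)^\ell$. The coefficients of the $j$th Newton basis polynomial have absolute sum at most $2^j$. So the interpolant has degree below $2r$, and its coefficients have absolute sum at most $\frac12 8^{2r}(8R)^\ell$. Integrating it against $\omega$ gives

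$$|\langle M_\ell,v^{\otimes\ell}\rangle|\le e^{6r^2}(8R)^\ell h.$$

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). The same bound therefore holds for every entry of $M_\ell$ in an orthonormal basis of the span of the atoms. There are at most $(2r)^\ell$ entries. Using $\ell!\ge(\ell/e)^\ell$, we obtain

$$\|\varphi u_\ell\|_q\le e^{R^2/4+6r^2}\Big(\frac{128e\,rR^2}{\ell}\Big)^{\ell/2}h\le e^{\ell}e^{-3\ell}h.\qquad∎$$

Define the entire function

$$p_z=q+\varphi\sum_{\ell\ge1}z^{\lceil\ell/k\rceil}u_\ell=q+z(p-q)+\tau_z,\qquad\tau_z=\varphi\sum_{\ell>k}\big(z^{\lceil\ell/k\rceil}-z\big)u_\ell.$$

For $|z|=e$, Lemma 5 gives $\|\tau_z\|_q\le\sum_{\ell>k}2e^{-\ell}h\le h$. The series also converges in $L^1$, so $\int\tau_z=0$. Doubling $u$ multiplies the right side of (1) by at most four. Convexity, (1) and (2) now give

$$\int|p_z|-1=\int\psi_q\big(z(p-q)+\tau_z\big)\le\frac12\int\psi_q\big(2z(p-q)\big)+\frac12\int\psi_q(2\tau_z)\le51h^2.$$

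Let $V$ be the polynomials of degree at most $k+1$ in $\theta$. The $j$th coefficient of $p_z$ lies in $V^j$, and $p_1=p$. Thus $\prod_ip_z(y_i)$ is a $51$-extension with $s=nh^2$.

Apply Lemma 3 with $Q=q^{\otimes n}$ and $\Delta=(k+1)^m$. It bounds the affinity integral by $\exp(Crd\log(2rR))$. Markov's inequality and $P_{\hat\theta}\ge Q$ finish the proof. ∎

### D.3 Proof of Theorem 5

We construct polynomials whose evaluation matrix on a separated set is invertible, and compare its size with $H$.

Fix a finite nonempty $X\subseteq\{f_\theta\}$. Let $K$ be the supremum of $|S|/t^m$ over all $t\ge1$, $R>0$, and $(R/t)$-separated sets $S\subseteq X$ contained in a ball of radius $R$. Then $1\le K\le|X|$, and it suffices to prove $K\le2\Delta^2 1458^m$.

Take such an $S$ and rescale so that $R=1$. Choose an odd integer $J\in[8t,8t+2)$, and define

$$g(2\sin\phi)=\frac{\sin(J\phi)}{J\sin\phi}.$$

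Then $g$ is an even polynomial of degree $J-1\le9t$. It satisfies $g(0)=1$ and $|g(u)|\le1/(4tu)$ for $0<u\le2$. Put $\ell=m+1+\lfloor\log_2K\rfloor$, and let

$$A_{xy}=g(\|x-y\|)^\ell,\qquad x,y\in S.$$

Fix $x$ and $i\ge0$. At most $K2^{(i+1)m}$ points $y$ satisfy $2^i\le t\|x-y\|<2^{i+1}$. Hence

$$\sum_{y\ne x}|A_{xy}|\le\sum_{i\ge0}K2^{(i+1)m-(i+2)\ell}\le K2^{-\ell}<1.$$

So $A$ is strictly diagonally dominant and has rank $|S|$. Its rows are restrictions of polynomials of degree at most $9t\ell$ in $y$. The growth condition gives

$$|S|\le\Delta\prod_{i=1}^m\Big(1+\frac{9t\ell}{i}\Big)\le\Delta t^m\binom{9\ell+m}{m}\le\Delta t^m2^{\ell/2}27^m.$$

The last step uses $\binom{j+m}{m}\alpha^j(1-\alpha)^m\le1$ with $\alpha=2^{-1/18}$. Taking the supremum gives $K\le\Delta27^m(2^{m+1}K)^{1/2}$, which rearranges to the claim. ∎

### D.4 Proofs of Propositions 2 and 3

The risk upper bounds follow from Theorems 2 and 3 and §2.1. For the tensor classes, which need not be closed, take $\gamma=1$. Khavari and Rabusseau (2021) prove that a tensor network with $m$ entries and $d$ cores has VC dimension $O(m\log 2d)$. All the lower bounds come from one packing.

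**Lemma 6 (Rank-one packing).** *For $b\ge2$ and $d,r\ge1$, there is a $c$-separated set of unit vectors $r^{-1/2}(U_1,\dots,U_r)$ in which each $U_j$ is a nonnegative unit rank-one tensor in $(\mathbb R^b)^{\otimes d}$. Its size $M$ satisfies $M\ge4$ and $\log M\ge c\,rbd\log 2d$.*

*Proof.* Over an alphabet of size $B\ge64$, a Hamming ball of radius $d/2$ contains at most $2^dB^{d/2}$ words of length $d$. Greedy selection therefore gives at least $B^{d/3}$ words that pairwise differ in more than $d/2$ positions.

Put $\varepsilon=2^{-19}/\sqrt d$. By volume, the nonnegative part of the unit ball in $\mathbb R^{b-1}$ contains $B\ge(2\varepsilon)^{-(b-1)}$ points that are $\varepsilon$-separated. Append a nonnegative coordinate to make them unit vectors, and use these vectors as letters. The tensor products of distinct codewords have inner product at most

$$(1-\varepsilon^2/2)^{d/2}\le\exp(-2^{-40}).$$

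There are at least $B^{d/3}\ge64$ such tensors. Use them as the letters of a second code, of length $r$. The resulting unit vectors are $c$-separated, and $M\ge(2^{18}\sqrt d)^{(b-1)dr/9}$. ∎

*Proof of Proposition 3.* For CP rank, apply Lemma 6 with order $\lceil d/2\rceil$. Place the $r$ blocks at distinct standard basis tensors of the other $\lfloor d/2\rfloor$ modes.

For tensor trains, every element of $\mathbb R^r\otimes\mathbb R^b\otimes\mathbb R^r\subseteq(\mathbb R^b)^{\otimes3}$ has ranks at most $r$. So does every tensor product of such elements. Apply Lemma 6 with one block, mode size $br^2$ and order $\lfloor d/3\rfloor$, and pad the remaining modes with fixed unit vectors.

In both cases $\mathcal C$ contains $M\ge4$ unit tensors that are $c$-separated, with $\log M\ge c\Lambda$. Scale them by $\sigma\sqrt{(\log M)/8}$. The pairwise divergences of the observations are then at most $(\log M)/4$. By Fano's inequality, every identification rule errs with average probability at least $1/4$. This gives squared error at least $c\sigma^2\Lambda$.

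Under a standard Gaussian input, two of the corresponding classifiers disagree with probability equal to their angle divided by $\pi$, which is at least $c$. A class of VC dimension $v$ has at most $e(v+1)(2e/\varepsilon)^v$ members with pairwise disagreement probability at least $\varepsilon$ (Haussler, 1995). Hence $v\ge c\log M\ge c\Lambda$. ∎

*Proof of Proposition 2.* Since $\mathrm{KL}\ge h^2$, it suffices to bound the Hellinger risk from below. If $\Lambda$ is at most an absolute constant, the two-point bound $c/n$ for a Bernoulli submodel suffices. Assume that $\Lambda$ is larger.

Let $N=b^d$, let $U$ be the uniform distribution, and let $\Pi$ project orthogonally to the constant tensors. Take the CP packing above with $r-1$ blocks, and let $c_0$ be its separation. The components of its members along the constant direction lie in $[0,1]$. A constant fraction of them therefore fall in one interval of length $c_0/2$. This yields a subfamily of size $M\ge4$, with $c\Lambda\le\log M\le\Lambda$, whose projections are $(c_0/2)$-separated.

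Put $\lambda^2=(\log M)/(4nN)$. Since $n\ge N\Lambda$, we have $\lambda\le1/(2N)$. For $T$ in the subfamily, define

$$p_T=U+\lambda\Pi T=(1-\lambda\|T\|_1)U+\lambda T.$$

Because $\lambda\|T\|_1\le\lambda\sqrt N\le1$, this is a mixture of at most $r$ product distributions. Its entries are at most $3/(2N)$. Thus, for $T\ne T'$,

$$n\,\mathrm{KL}(p_T\|U)\le nN\lambda^2=\frac{\log M}4,\qquad h^2(p_T,p_{T'})\ge\frac{N\lambda^2}{6}\|\Pi(T-T')\|^2\ge\frac{c\Lambda}n.$$

Fano's inequality completes the proof. ∎
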